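\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{float}
\usepackage{amsthm}
\usepackage{amssymb}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Symmetric interpolative decomposition]{A Short Proof of the Error
Estimate for Symmetric Interpolative Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Biagioni, Beylkin and Beylkin that an
Interpolative Decomposition (ID) of a matrix, accurate up to a polynomial
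factor, can be obtained from its Gram matrix alone. The proof uses two facts:
volume equals base times height, and $k$ homogeneous linear equations in $k+1$
unknowns have a nonzero solution. It yields interpolation coefficients bounded
by one and the Gu--Eisenstat constant $\sqrt{1+k(n-k)}$, which improves on the
constant of the theorem. We also derive the error estimate for tensor ID and
show that the argument covers the usual polynomial-time exchange algorithm.
\end{abstract}

\maketitle

\section{Introduction}

Arithmetic with separated representations produces tensors with many terms,
\begin{equation}
\mathcal{U}=\sum_{l=1}^{r}\sigma_{l}\,\mathcal{U}^{(l)},\qquad
\mathcal{U}^{(l)}=\bigotimes_{j=1}^{d}\mathbf{u}_{j}^{(l)},
\label{eq:ctd}
\end{equation}
and these terms are often close to being linearly dependent. The tensor
Interpolative Decomposition (ID) of \cite{BBB} keeps a few of the terms and
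expresses the others through them. Written out as vectors, the terms are far
too long to store, but their inner products are cheap to evaluate. One
therefore wants to select the terms, and to control the error, by looking only
at the Gram matrix.

Theorem~3.1 of \cite{BBB} says that this is possible. In this paper we prove
that theorem by an elementary argument which uses no earlier result on
interpolative or rank-revealing factorizations.

\subsection{Definitions and notation}

Let $A$ be a real $m\times n$ matrix with columns $a_{1},\dots,a_{n}$ and Gram
matrix $B=A^{*}A$. Its singular values are $\tau_{1}(A)\ge\tau_{2}(A)\ge\cdots$,
with $\tau_{j}(A)=0$ for $j>\min\{m,n\}$. We write $\|\cdot\|_{2}$ for the
Euclidean and spectral norms, and $\|\cdot\|_{F}$ for the Frobenius norm. The
volume of a matrix $Y$ is
\[
\vol(Y)=\det(Y^{*}Y)^{1/2},
\]
and equals $1$ if $Y$ has no columns. It does not depend on the order of the
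columns. We write $\vol(Y,y)$ for the volume of $Y$ with the column $y$
appended.

\subsection{Symmetric interpolative decomposition}

A rank-$k$ ID of $A$ is an approximation $A_{c}P$, where the skeleton $A_{c}$
consists of $k$ columns of $A$, and the corresponding $k$ columns of the
$k\times n$ matrix $P$ form the identity. For numerical stability, the other
entries of $P$ should be of moderate size. The associated symmetric ID of $B$ is
\begin{equation}
B_{k}=P^{*}B_{s}P,\qquad B_{s}=A_{c}^{*}A_{c}.
\label{eq:symid}
\end{equation}
For $A$ of numerical rank $k$, the theorem in \cite{BBB} asserts that the
skeleton and $P$ can be found from $B$ so that
\begin{equation}
\|A-A_{c}P\|_{2}=\|B-B_{k}\|_{2}^{1/2}\le C(n,k)\,\tau_{k+1}(A),
\label{eq:source}
\end{equation}
where
\begin{equation}
C(n,k)=\bigl(4k(n-k)+1\bigr)^{1/4}\bigl(1+\sqrt{nk(n-k)}\bigr)^{1/2}.
\label{eq:C}
\end{equation}

\subsection{Contributions and relationship to prior work}

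The proof in \cite{BBB} starts from the skeletonization theory of \cite{CGMR}
and symmetrizes an ID of $B$ in three lemmas and a corollary. A more direct
route is to select columns of maximal volume, and we do so too. This rule is
classical \cite{HP,GE,GTZ,Pan}; see \cite{DGTY} for a recent account. The
equality in (\ref{eq:source}) is the standard correspondence between partial QR
and Cholesky factorizations. The work lies in the inequality, for which there
are three main approaches.

The closest result is that of Gu and Eisenstat \cite{GE} (see \cite{GM} for the
Cholesky version). They obtain bounded coefficients and the constant
$\sqrt{1+k(n-k)}$, so that (\ref{eq:source}) can be deduced from their theorem.
Their proof computes the effect of a column exchange on the triangular factor,
splits that factor into rescaled block matrices, and applies an inequality for
the singular values of a product.

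The shortest published derivation of the inequality that we know is the trace
argument, which goes back to \cite{GT} and appears for positive definite
matrices in \cite[Theorem~3]{dHH} and \cite[Theorem~7]{Ull}. It borders $B_{s}$
by one row and column, and combines Schur's determinant formula, the adjugate
formula for the inverse, the trace of that inverse, and eigenvalue interlacing.
This bounds one column of the error, and summing over the columns gives the
constant $\sqrt{(k+1)(n-k)}$. The size of $P$ has to be estimated separately.
The same constant was obtained earlier by pivoted QR in \cite{CI}.

The third approach selects columns from the leading right singular vectors
\cite{HP,GTZ,Osi}. It also gives a good error bound. However, the coefficient
matrix that it controls is in general not the least squares one, on which the
equality in (\ref{eq:source}) rests.

Neither our selection rule nor our constant is new. Our contribution is the
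derivation, which we have not found in the literature. We merge all discarded
columns into a single vector $b$, and take a combination of $b$ and the skeleton
columns that has length at most $\tau_{k+1}(A)$. Computing one volume in two
ways then bounds the distance from $b$ to the span of the skeleton. No
triangular factor, bordered inverse, adjugate or interlacing theorem is needed,
and there is no summation of column errors, which is why the better constant
comes out. The use of a short combination extends the familiar treatment of
rank-one deficiency recalled in \cite{HP}. Volumes and a dimension count are
also used, for entrywise bounds on cross approximation, in \cite{LHN}.

We record the two facts that we need in Section~\ref{sec:prelim}. The theorem is
proved in Section~\ref{sub:main}, and the proof is complete at that point.
Sections~\ref{sub:tensor} and \ref{sub:alg} treat tensors and computational
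cost, and Section~\ref{sec:example} gives an example on the size of the constant.

\section{Preliminaries}\label{sec:prelim}

\subsection{Base times height}

\begin{lem}\label{lem:vol}
For any matrix $Y$ and any column $y$ of the same height,
\begin{equation}
\vol(Y,y)=\vol(Y)\,\dist(y,\range Y).
\label{eq:bh}
\end{equation}
In particular, $y\mapsto\vol(Y,y)$ is a seminorm, it is unchanged when a
combination of the columns of $Y$ is added to $y$, and it is at most
$\vol(Y)\|y\|_{2}$.
\end{lem}

\begin{proof}
Subtracting from $y$ its orthogonal projection on $\range Y$ is a column
operation of determinant one. After this operation the Gram matrix is block
diagonal, with blocks $Y^{*}Y$ and $\dist(y,\range Y)^{2}$.
\end{proof}

\subsection{Short combinations of columns}

By the singular value decomposition, a unit vector $z$ orthogonal to the first
$k$ right singular vectors of $A$ satisfies
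\begin{equation}
\|Az\|_{2}\le\tau_{k+1}(A).
\label{eq:short}
\end{equation}
Since this imposes only $k$ linear conditions, every subspace of
$\mathbb{R}^{n}$ of dimension $k+1$ contains such a vector.

\section{Interpolative Decomposition via the Gram Matrix}

\subsection{The error estimate for matrices}\label{sub:main}

\begin{thm}\label{thm:main}
Let $A$ be any $m\times n$ matrix, $B=A^{*}A$ and $1\le k\le n$. There is a
rank-$k$ ID $A_{c}P$, whose skeleton indices and matrix $P$ can be computed from
$B$ alone, such that $|P_{ij}|\le1$ for all $i,j$ and, with $B_{k}$ as in
(\ref{eq:symid}),
\begin{equation}
\|A-A_{c}P\|_{2}=\|B-B_{k}\|_{2}^{1/2}\le\sqrt{1+k(n-k)}\;\tau_{k+1}(A).
\label{eq:main}
\end{equation}
\end{thm}

Each of the two factors of $C(n,k)^{2}$ is at least $\sqrt{1+k(n-k)}$, so
(\ref{eq:main}) implies (\ref{eq:source}). For fixed $k$, the constant is
$\mathcal{O}(n^{1/2})$ in place of $\mathcal{O}(n^{3/4})$.

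\begin{proof}
For $k=n$ take $P=I$. Now let $k<n$ and, for the moment, $k\le\rank A$. Let
$A_{c}$ consist of $k$ columns of maximal volume $v>0$, renumbered as
$a_{1},\dots,a_{k}$, and let $A_{(i)}$ be $A_{c}$ without $a_{i}$. Then
\begin{equation}
\vol(A_{(i)},a_{j})\le v,\qquad 1\le i\le k,\quad 1\le j\le n.
\label{eq:max}
\end{equation}
Set $P=B_{s}^{-1}A_{c}^{*}A$ and $E=A-A_{c}P$, so that the first $k$ columns of
$P$ form the identity. The squared volumes are principal minors of $B$, and
$A_{c}^{*}A$ consists of rows of $B$, so only $B$ has been used. Since
$A_{c}^{*}E=0$, we have $B=B_{k}+E^{*}E$, which gives the equality in
(\ref{eq:main}).

\emph{The coefficients.} The vector $p_{j}=\sum_{i}P_{ij}a_{i}$ is the
orthogonal projection of $a_{j}$ on $H=\range A_{c}$. This projection fixes
$\range A_{(i)}$, so it does not increase the distance to that subspace. By
Lemma~\ref{lem:vol},
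\begin{equation}
|P_{ij}|\,v=\vol(A_{(i)},p_{j})\le\vol(A_{(i)},a_{j})\le v.
\label{eq:coef}
\end{equation}

\emph{The error.} The first $k$ columns of $E$ vanish. Hence there is a unit
vector $x=(x_{k+1},\dots,x_{n})$ such that
\[
\|E\|_{2}=\dist(b,H),\qquad b=\sum_{j>k}x_{j}a_{j}.
\]
By the triangle inequality and (\ref{eq:max}),
\begin{equation}
\vol(A_{(i)},b)\le v\sum_{j>k}|x_{j}|\le v\sqrt{n-k}.
\label{eq:base}
\end{equation}
Write $\tau=\tau_{k+1}(A)$. The vectors $z=(w,tx)$, with $w\in\mathbb{R}^{k}$
and $t\in\mathbb{R}$, form a subspace of dimension $k+1$. By (\ref{eq:short}),
we can choose $w$ and $t$ so that
\[
t^{2}+\|w\|_{2}^{2}=1\quad\text{and}\quad y=A_{c}w+tb\ \text{ satisfies }\
\|y\|_{2}\le\tau.
\]
Then $|t|\,\|E\|_{2}=\dist(y,H)\le\tau$. Moreover, $y$ differs from $w_{i}a_{i}$
by a combination of $b$ and the columns of $A_{(i)}$, so Lemma~\ref{lem:vol} and
(\ref{eq:base}) give
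\begin{equation}
|w_{i}|\,v\,\|E\|_{2}=|w_{i}|\vol(A_{c},b)=\vol(A_{(i)},b,y)\le v\sqrt{n-k}\;\tau.
\label{eq:key}
\end{equation}
Cancelling $v$, squaring and adding these $k+1$ inequalities, we obtain
\[
\|E\|_{2}^{2}=\bigl(t^{2}+\|w\|_{2}^{2}\bigr)\|E\|_{2}^{2}
\le\bigl(1+k(n-k)\bigr)\tau^{2}.
\]

Finally, if $k>\rank A$, the above with $\rank A$ in place of $k$ gives an exact
ID (the empty one if $A=0$). We enlarge its skeleton to $k$ columns and let each
added column represent itself.
\end{proof}

\begin{rem}
The remaining stability properties usually required of an ID follow at once.
Writing $P=[\,I\mid T\,]$, we have $PP^{*}=I+TT^{*}$ and
$\|T\|_{F}^{2}\le k(n-k)$. Thus all singular values of $P$ lie between $1$ and
$\sqrt{1+k(n-k)}$.
\end{rem}

\subsection{The error estimate for tensors}\label{sub:tensor}

Let $U$ be the matrix whose columns are the terms $\sigma_{l}\mathcal{U}^{(l)}$
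of (\ref{eq:ctd}), and let $G=U^{*}U$. An ID $U_{c}P$ with skeleton indices
$l_{1},\dots,l_{k}$ defines the tensor ID
\[
\mathcal{U}_{k}=\sum_{i=1}^{k}\widehat{\sigma}_{i}\,\mathcal{U}^{(l_{i})},
\qquad\widehat{\sigma}_{i}=\sigma_{l_{i}}\sum_{l=1}^{r}P_{il}.
\]

\begin{cor}\label{cor:tensor}
Every tensor ID satisfies
\[
\|\mathcal{U}-\mathcal{U}_{k}\|_{F}\le\sqrt{r-k}\;\|U-U_{c}P\|_{2}.
\]
If $P$ solves the normal equations $U_{c}^{*}U_{c}P=U_{c}^{*}U$ and
$G_{k}=P^{*}U_{c}^{*}U_{c}P$ satisfies $\|G-G_{k}\|_{2}\le\epsilon_{k}$, then
$\|\mathcal{U}-\mathcal{U}_{k}\|_{F}\le\sqrt{(r-k)\,\epsilon_{k}}$.
\end{cor}

\begin{proof}
The tensor $\mathcal{U}-\mathcal{U}_{k}$ is the sum of the columns of
$E=U-U_{c}P$, and $k$ of these columns vanish. So it equals $Ex$ for a vector
$x$ with $r-k$ ones and $k$ zeros. The normal equations say that
$U_{c}^{*}E=0$, whence $G-G_{k}=E^{*}E$.
\end{proof}

These are the spectral norm estimates of Theorems~3.3 and 3.5 in \cite{BBB},
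with $\sqrt{r-k}$ in place of the factor $r$.

\subsection{An exchange algorithm and its cost}\label{sub:alg}

A search through all principal minors can be avoided. Maximality entered the
proof only through (\ref{eq:max}), which was used once in (\ref{eq:coef}) and
once in (\ref{eq:base}). If (\ref{eq:max}) holds with $2v$ on the right, the
same lines give
\begin{equation}
|P_{ij}|\le2,\qquad\|A-A_{c}P\|_{2}\le\sqrt{1+4k(n-k)}\;\tau_{k+1}(A).
\label{eq:relaxed}
\end{equation}
This still implies (\ref{eq:source}). Indeed, with $K=k(n-k)$ we need
$\sqrt{1+4K}\le1+\sqrt{nK}$. This is clear for $n\ge4$ or $K=0$, and in the two
remaining cases it reads $\sqrt{5}\le1+\sqrt{2}$ and $3\le1+\sqrt{6}$.

The relaxed condition can be tested from $B$. Applying the Pythagorean theorem
to $a_{j}=p_{j}+(a_{j}-p_{j})$ in (\ref{eq:bh}), and using the cofactor formula
$\vol(A_{(i)})^{2}=v^{2}[B_{s}^{-1}]_{ii}$, we get
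\begin{equation}
\vol(A_{(i)},a_{j})^{2}/v^{2}=P_{ij}^{2}+[B_{s}^{-1}]_{ii}\,[B-B_{k}]_{jj}.
\label{eq:ratio}
\end{equation}
This formula, Algorithm~\ref{alg:exchange} and the count of exchanges below are
those of \cite{GE,GM}, written in our notation.

\begin{algorithm}[H]
\caption{Symmetric ID via Column Exchanges \cite{GE,GM}\label{alg:exchange}}
\raggedright
Input: A Gram matrix $B$ and an integer $k\le\rank B$.

Output: Skeleton indices and a matrix $P$ satisfying (\ref{eq:relaxed}).
\begin{enumerate}
\item Select $k$ indices by Cholesky factorization of $B$ with diagonal pivoting.
\item Form $B_{s}^{-1}$, $P$ and the diagonal of $B-B_{k}$.
\item If (\ref{eq:ratio}) exceeds $4$ for some $i,j$, replace the $i$th skeleton
index by $j$ and return to Step~2. Otherwise stop.
\end{enumerate}
\end{algorithm}

The $l$th pivot in Step~1 selects the column of $A$ farthest from the span of
the previous ones. At that stage the residual is $A$ minus a matrix of rank
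$l-1$, so its longest column has length at least $\tau_{l}(A)/\sqrt{n}$. By
(\ref{eq:bh}), the initial volume is at least
$n^{-k/2}\tau_{1}(A)\cdots\tau_{k}(A)$. No $k$ columns have volume above
$\tau_{1}(A)\cdots\tau_{k}(A)$, and each exchange more than doubles the volume.
Hence there are at most $\frac{k}{2}\log_{2}n$ exchanges. Step~2 takes
$\mathcal{O}(k^{2}n)$ operations, so in exact arithmetic the total cost is
$\mathcal{O}(k^{3}n\log n)$.

\section{Example: a limitation of maximal volume}\label{sec:example}

Maximal volume bounds of this form are known to be sharp \cite{GTZ,DGTY}, and a
small example shows this for (\ref{eq:main}). Let $q=n-k\ge1$, let
$\alpha,\beta>0$ with $\alpha^{2}+\beta^{2}=1$, and consider
\[
A=\left[\begin{array}{c|c}
I_{k} & \alpha\,\mathbf{1}_{k}\mathbf{1}_{q}^{*}\\
\hline
0 & \beta\,\mathbf{1}_{q}^{*}
\end{array}\right],
\]
where $\mathbf{1}_{q}$ is the vector of $q$ ones. Any $k$ columns have volume
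$0$ or $1$, so the first $k$ have maximal volume. For them,
$\|E\|_{2}=\beta\sqrt{q}$. The matrix has rank $k+1$, and its row space contains
$z=(-\alpha q\mathbf{1}_{k},\mathbf{1}_{q})$. Therefore
\[
\tau_{k+1}(A)\le\frac{\|Az\|_{2}}{\|z\|_{2}}
=\frac{\|E\|_{2}}{\sqrt{1+\alpha^{2}k(n-k)}}.
\]
Letting $\alpha\to1$, we see that no smaller constant in (\ref{eq:main}) is
valid for every skeleton of maximal volume. The example does not exclude a
smaller constant for other selection rules.

\end{document}
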